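# Multi-Scale Drifting Converges Globally: a Heat-Flow Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train a one-step generator by moving its samples along a kernel mean-shift field. For a Gaussian kernel this field is a difference of smoothed scores, and a single bandwidth corrects fine structure very slowly. Annealing the bandwidth and averaging over bandwidths are known to help, but the existing guarantees hold either after linearization or for targets close to a uniform or Gaussian reference. We prove that *the nonlinear bandwidth-averaged dynamics converges exponentially fast, with no closeness assumption on the target or the initialization*. The target may be any distribution that satisfies a Poincaré inequality and has a Lipschitz log-density or a log-density with bounded Hessian. From every initial law at finite $\chi^2$-divergence we construct a global weak solution satisfying

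$$\chi^2(q(t)\|p)\le \exp\Big(-\frac{t}{2(\sqrt{C_P}+2\sigma_0)^2}\Big)\,\chi^2(q(0)\|p),$$

and every regular solution obeys the same bound. Here $C_P$ is the Poincaré constant, and the largest bandwidth $\sigma_0$ lies below a threshold that depends on the target alone. The proof rests on an exact identity in which the unsigned second-order part of the dissipation is a derivative with respect to the bandwidth. For Lipschitz log-densities we also obtain a nonlinear annealing theorem that allows any starting bandwidth.

## 1 Introduction

Drifting (Deng et al., 2026) performs the transport from noise to data during training, so that sampling takes one network evaluation. Turan, Dufour and Ovsjanikov (2026) showed that the Gaussian drift is a score difference and used this to study its speed. After linearizing around a homogeneous density, they found that frequencies up to $K_{\max}$ need time $\exp(O(K_{\max}^2))$ at a fixed bandwidth and time $O(\log K_{\max})$ under exponential annealing. They left the nonlinear regime open.

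Stéphanovitch and Aamari (2026) obtained the first nonlinear rates. A fixed Gaussian bandwidth is logarithmically slow in the worst case. An average over a continuum of bandwidths, which they call multihead drifting, converges exponentially for smooth targets sufficiently close to the uniform law on the torus or, with Ornstein–Uhlenbeck smoothing, to the standard Gaussian. Three questions remain:

1. *Targets.* Does fast convergence hold far from a reference law, for example for multimodal data?
2. *Initialization.* Does it hold when the model starts far from the data, possibly missing entire regions?
3. *Descent.* The fixed-bandwidth Gaussian drift is not a Wasserstein gradient. Is there a divergence that the averaged drift decreases?

We answer all three with one identity. Let $D(s)$ be the rate at which the score difference at scale $s=\sigma^2/2$ decreases $\chi^2(q\|p)$. Then

$$D(s)=H'(s)+A(s)+X(s),\qquad H\ge0,\quad H(0)=0,\quad A\ge 0,$$

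where $X$ is a lower-order term that vanishes for a uniform target. The derivative $H'$ has no sign, but its integral against a nonincreasing weight is nonnegative.

Our contributions are as follows.

1. **A dissipation identity across scales** (§4), valid arbitrarily far from equilibrium.
2. **Global exponential convergence** (§5), on the torus and on $\mathbb R^d$, with the ordinary Gaussian kernel. The rate depends only on $C_P$ and $\sigma_0$.
3. **A nonlinear annealing theorem** (§6), in which the largest bandwidth decays exponentially from an arbitrary value.

## 2 Background

**Setting.** The state space is $\mathbb R^d$ or a flat torus $\mathbb T^d$. Functions on the torus are extended periodically before convolution. The target is a probability density $p=e^{-U}$. We write $\|\cdot\|$ for the norm of $L^2(p)$ and $\operatorname{Var}$ for the variance under $p$. Throughout, $p$ satisfies the Poincaré inequality

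$$\operatorname{Var}(f)\le C_P\|\nabla f\|^2 .$$

In particular, $p$ has moments of all orders.

**Divergences.** For a probability density $q=up$ we have $\chi^2(q\|p)=\operatorname{Var}(u)\ge \mathrm{KL}(q\|p)$. Langevin dynamics, which uses unsmoothed scores, contracts $\chi^2$ at the optimal rate $2/C_P$ (Bakry, Gentil and Ledoux, 2014). This is the natural benchmark.

**Heat flow.** Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ and let $P_sf=f*\varphi_{\sqrt{2s}}$. We set

$$u_s=\frac{P_s(up)}{P_sp},\qquad g_s=\nabla\log u_s,\qquad U_s=-\log P_sp,\qquad b_s=\nabla U-2\nabla U_s .$$

The letter $s$ always denotes scale, and $t$ denotes training time. We write $\mathcal U$ for the set of positive functions $u$ such that $\log u$ is bounded and Lipschitz. No normalization is imposed on $\mathcal U$.

## 3 Multi-Scale Drifting Models

The Gaussian drift at bandwidth $\sigma=\sqrt{2s}$ is

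$$V^{(\sigma)}_{p,q}(x)=\frac{\mathbb E_{y\sim p}[\varphi_\sigma(x-y)(y-x)]}{\mathbb E_{y\sim p}[\varphi_\sigma(x-y)]}-\frac{\mathbb E_{y\sim q}[\varphi_\sigma(x-y)(y-x)]}{\mathbb E_{y\sim q}[\varphi_\sigma(x-y)]}=-\sigma^2g_s(x).$$

The second equality is Theorem 4.1 of Turan et al. (2026). It follows from $(y-x)\varphi_\sigma(x-y)=\sigma^2\nabla_x\varphi_\sigma(x-y)$.

Fix $\sigma_0>0$, put $S=\sigma_0^2/2$, and let $w$ be a probability density on $(0,S]$. We study

$$\partial_tq+\nabla\cdot(q\,V^w_{p,q})=0,\qquad V^w_{p,q}=-\int_0^Sw(s)\,g_s\,ds. \tag{1}$$

The weights $w=1/S$ and $w=1/(2\sqrt{sS})$ give, respectively,

$$\frac2{\sigma_0^2}\int_0^{\sigma_0}V^{(\sigma)}_{p,q}\,\frac{d\sigma}\sigma\qquad\text{and}\qquad\frac1{\sigma_0}\int_0^{\sigma_0}\frac{V^{(\sigma)}_{p,q}}{\sigma^2}\,d\sigma. \tag{2}$$

The first is the continuum form of a sum of drifts over geometrically spaced bandwidths. Up to a constant, it is also the drift accumulated over one sweep $\sigma_0e^{-rt}$ with $q$ frozen. The second is the plain average of score differences over bandwidths.

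**Solutions.** Define the action

$$\mathcal A_w(u)=\int_0^S w(s)\,\|u\,g_s\|^2\,ds .$$

When it is finite, the integral in (1) converges absolutely $q$-almost everywhere and $\|uV^w_{p,q}\|^2\le\mathcal A_w(u)$. A *weak solution* is a family of probability densities $q(t)=u(t)p$ such that $u(t)$ is weakly continuous in $L^2(p)$, the action is locally integrable in time, and

$$\int\psi\,dq(t)-\int\psi\,dq(0)=\int_0^t\!\!\int\nabla\psi\cdot V^w_{p,q(t')}\,dq(t')\,dt'\qquad(\psi\in C_c^\infty).$$

It is *regular* if $\log u(t)$ is bounded and Lipschitz, locally uniformly in $t\ge0$. The same definitions apply to time-dependent weights.

## 4 Drifting Dissipates $\chi^2$ Across Scales

### 4.1 The Core Identity

Along a regular solution, $\frac d{dt}\chi^2(q\|p)=-\mathcal D_w(u)$ (see Appendix C), where

$$\mathcal D_w(u)=\int_0^Sw(s)D(s)\,ds,\qquad D(s)=\int\nabla(u^2)\cdot g_s\,dp .$$

The quantity $D(s)$ pairs the gradients of two different functions, so its sign is not evident. Let $h(a)=a\log a-a+1\ge0$.

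**Theorem 4.1 (Dissipation across scales).** *Suppose that $U$ is Lipschitz, or that $U\in C^2$ with $\|\nabla^2U\|_{\rm op}\le\Lambda$ and $S\Lambda\le1/12$. For $u\in\mathcal U$ and $0<s\le S$,*

$$D(s)=H'(s)+A(s)+X(s), \tag{3}$$

*where*

$$H(s)=\frac12\int u_s^2\,h\Big(\frac{u^2}{u_s^2}\Big)dp,\qquad A(s)=\int(u^2+u_s^2)|g_s|^2dp,\qquad X(s)=\int(u^2-u_s^2)\,b_s\cdot g_s\,dp .$$

*Moreover $H(s)\ge\frac12\|u-u_s\|^2$, and $H(s)=O(s)$ as $s\to0$.*

*Proof.* See Appendix A.2.

### 4.2 Why Monotone Weights?

A nonincreasing weight is a mixture of uniform weights on intervals $(0,T]$, and $\int_0^TH'=H(T)\ge0$. For a uniform target $b_s=0$, so descent follows at once.

For other targets, $X$ must be absorbed. The choice of $\chi^2$ matters here: the term $u_s^2|g_s|^2$ in $A$ does not degenerate where the model density vanishes.

## 5 Theoretical Consequences of the Identity

We call the pair $(p,w)$ *admissible* in either of two cases.

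- **(A)** $U$ is $B$-Lipschitz, $w$ is nonincreasing, and $\sigma_0B\le1/14$.
- **(B)** $U\in C^2$ with $\|\nabla^2U\|_{\rm op}\le\Lambda$, the function $\sqrt s\,w(s)$ is nonincreasing, and $\sigma_0^2\Lambda d\le\delta$. Here $\delta>0$ is a universal constant fixed in Appendix B.3.

Both drifts in (2) qualify in case (A), and the second qualifies in case (B). No convexity is assumed. Case (A) includes every positive Lipschitz density on the torus. Case (B) includes every finite Gaussian mixture with a common covariance. More generally, it includes every compactly supported law convolved with a Gaussian, for which the Poincaré inequality is proved by Bardet et al. (2018). Set

$$\kappa=\frac1{2(\sqrt{C_P}+2\sigma_0)^2}.$$

### 5.1 Coercivity

**Theorem 5.1 (Poincaré inequality for the drift).** *If $(p,w)$ is admissible, then for every $u\in\mathcal U$,*

$$\mathcal D_w(u)\ge\kappa\operatorname{Var}(u)\qquad\text{and}\qquad\mathcal D_w(u)\ge c\,\mathcal A_w(u),$$

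*with $c=1/2$ in case (A) and $c=\delta$ in case (B).*

*Proof.* See Appendix B.1 for case (A) and Appendix B.3 for case (B).

In particular, drifts at different bandwidths cannot cancel: if $q/p\in\mathcal U$ and $V^w_{p,q}=0$, then $q=p$.

The constant $\kappa$ is optimal up to a universal factor. Take the uniform law on $(\mathbb R/2\pi\mathbb Z)^d$, for which $C_P=1$, with $w=1/S$ and $u=1+\eta\cos x_1$. As $\eta\to0$, the ratio $\mathcal D_w(u)/\operatorname{Var}(u)$ tends to $2(1-e^{-S})/S$, which is comparable to $\kappa$ for all $S>0$.

### 5.2 Global Convergence

**Theorem 5.2 (Global exponential convergence).** *Let $(p,w)$ be admissible, and let $q_0$ be any probability density with $\chi^2(q_0\|p)<\infty$. Then (1) has a weak solution on $[0,\infty)$ with $q(0)=q_0$ and*

$$\mathrm{KL}(q(t)\|p)\le\chi^2(q(t)\|p)\le e^{-\kappa t}\,\chi^2(q_0\|p)\qquad(t\ge0). \tag{4}$$

*Every regular solution satisfies (4) on its interval of existence.*

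*Proof.* See Appendix C.

The initial density may be discontinuous, unbounded, or zero on open sets. Neither the rate nor the bandwidth threshold depends on it, and no frequency cutoff appears. When $\sigma_0\lesssim\sqrt{C_P}$, the rate is within a constant factor of the Langevin benchmark.

### 5.3 One Bandwidth versus Many

Let $\mathcal C$ be the class of targets $p\propto e^{a}$ with $a$ in a fixed centered ball of the Hölder space $C^\beta(\mathbb T^d)$, and start from the uniform law. Stéphanovitch and Aamari (2026, Proposition 1) prove that any single Gaussian bandwidth has $\sup_{p\in\mathcal C}\mathrm{KL}(q(t)\|p)\gtrsim(\log t)^{-\beta}$. Averaging removes this obstruction on the whole class.

**Corollary 5.3 (Uniform rate on Hölder balls).** *For $\beta\ge1$ and a ball of any radius, there are $\sigma_0,C,\lambda>0$ such that, for either drift in (2), the solutions of Theorem 5.2 started from the uniform law satisfy*

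$$\sup_{p\in\mathcal C}\mathrm{KL}(q(t)\|p)\le Ce^{-\lambda t}.$$

*Proof.* The Lipschitz constant and the oscillation of $U$ are bounded on $\mathcal C$. The initial divergence is at most $e^{\operatorname{osc}U}$, and $C_P$ is at most $e^{\operatorname{osc}U}$ times the Poincaré constant of the uniform law. Apply Theorem 5.2 in case (A). ∎

## 6 From Theory to Practice: Annealing the Largest Bandwidth

The threshold on $\sigma_0$ involves the regularity of the target, which is usually unknown. We therefore apply the exponential schedule of Turan et al. (2026) to the top of the bandwidth range. Put

$$\sigma(t)=\max(\sigma_0e^{-rt},\sigma_{\min}),\qquad w_t(s)=\frac{\sigma_0^2}{\sigma(t)^2}\,w\Big(\frac{\sigma_0^2\,s}{\sigma(t)^2}\Big).$$

**Theorem 6.1 (Nonlinear annealing).** *Let $U$ be $B$-Lipschitz, let $w$ be nonincreasing, and let $\sigma_0,r>0$ be arbitrary. Define*

$$\sigma_*=\min\Big(\sigma_0,\frac1{14B},\frac{\sqrt{C_P}}2\Big),\qquad t_*=\frac1r\log\frac{\sigma_0}{\sigma_*},$$

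*and suppose $0\le\sigma_{\min}\le\sigma_*$. For every $q_0$ with $\chi^2(q_0\|p)<\infty$, equation (1) with weights $w_t$ has a global weak solution such that*

$$\chi^2(q(t)\|p)\le\big(1+\chi^2(q_0\|p)\big)\exp\Big(7B^2t_*-\frac{t-t_*}{8C_P}\Big)\qquad(t\ge t_*).$$

*Every regular solution obeys the same bound.*

*Proof.* See Appendix D.

Accuracy $\epsilon\in(0,1)$ is thus reached by time

$$(1+56B^2C_P)\,t_*+8C_P\log\frac{1+\chi^2(q_0\|p)}{\epsilon}.$$

Like Theorem 6.1 of Turan et al., this bound is an annealing time plus a term logarithmic in $1/\epsilon$. It holds for the averaged drift without linearization, homogeneity or a frequency cutoff. With $\sigma_{\min}=0$, the schedule uses no information about the target.

## 7 Related Work

**Drifting and scores.** The score-difference form of the Gaussian drift appears in Weber (2023), Turan et al. (2026), Lai et al. (2026) and Cao et al. (2026). Lee and Chun (2026) extend identifiability to a family containing the Laplace kernel. Transporting particles by the score of a kernel estimate goes back to the diffusion velocity method (Degond and Mustieles, 1990).

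**Convergence of drifting.** The closest work is Stéphanovitch and Aamari (2026). Finite sums over bandwidths were already used by Deng et al. (2026), but the idea of averaging a continuum of scale-normalized drifts to obtain exponential rates is due to Stéphanovitch and Aamari. Our contribution is a global Lyapunov inequality, which removes the requirement that the target be near a reference law. The formulations are not identical: we work with weak solutions and, on $\mathbb R^d$, with Gaussian convolution in place of Ornstein–Uhlenbeck smoothing. They also prove that the fixed-bandwidth Gaussian drift is not the Wasserstein gradient of any $C^2$ energy, so descent results for the smoothed KL gradient flow do not transfer to it. Balasubramanian (2026) gives conditional, time-averaged bounds on the residual drift of finitely many particles.

**Other kernel flows.** Integrating the heat kernel over scales produces a Coulomb-type kernel. Convergence of the corresponding maximum mean discrepancy flows is studied by Boufadène and Vialard (2023) and Chizat et al. (2026). Those are gradient flows with a velocity linear in $q-p$, and our analysis uses neither property.

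**Techniques.** Differentiating a functional along a semigroup is a standard device (Bakry, Gentil and Ledoux, 2014). Appendix B.3 adapts the exponentially weighted energy method of Davies (1987). Appendix C approximates the equation in the entropy variable, an idea we take from the boundedness-by-entropy method (Jüngel, 2015).

## 8 Conclusion

As a function of the bandwidth, the smoothed log-density ratio solves a viscous Hamilton–Jacobi equation. This turns the unsigned second-order part of the $\chi^2$-dissipation into a derivative in scale, which a monotone average makes nonnegative. The result is exponential convergence of multi-scale Gaussian drifting under smoothness and Poincaré assumptions of the kind used for Langevin sampling.

## 9 Limitations and Future Work

**Uniqueness.** We prove decay for the weak solutions we construct and for all regular solutions. We do not prove that weak solutions are unique or that regularity persists for all time.

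**Bandwidths and kernels.** We do not know whether the restrictions on $\sigma_0$ are necessary, or whether case (B) extends to all nonincreasing weights. The argument needs a continuum of Gaussian scales reaching down to zero. It does not cover a single annealed bandwidth or the Laplace kernel.

**Finite samples.** The results concern the continuous-time population dynamics. Sampling, time discretization and network approximation introduce errors that are not analyzed here.

---

## A Detailed Proofs for Section 4

### A.1 Regularity of the Smoothed Ratio

**Lemma A.1.** *Under the hypotheses of Theorem 4.1, the following hold for $0<s\le S$.*

1. *$\inf u\le u_s\le\sup u$, and $|\nabla u_s|\le C(\sup u+\operatorname{Lip}u)$ with $C=C(p,S)$.*
2. *Each spatial derivative of $u_s$ is bounded, locally uniformly in $s>0$. Also $\|u_s-u\|^2=O(s)$.*
3. *If $U$ is $B$-Lipschitz, then $|\nabla U_s|\le B$, and hence $|b_s|\le3B$.*
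4. *In the bounded-Hessian case, $\|\nabla^2U_s\|_{\rm op}\le2\Lambda$ and*
$$\sqrt s\,|\nabla U_s-\nabla U|\le4s\Lambda d\,(1+\sqrt s\,|\nabla U|).$$

*Proof.* Fix $s$ and $x$. Let $Y$ have the law $\pi(dy)\propto e^{-U(y)-|y-x|^2/4s}dy$ on $\mathbb R^d$. Then $u_s(x)=\mathbb E_\pi u$. Moving derivatives onto $p$ and $up$ in the convolutions gives

$$\nabla U_s=\mathbb E_\pi\nabla U,\qquad\nabla u_s=\mathbb E_\pi\nabla u-\operatorname{Cov}_\pi(u,\nabla U). \tag{5}$$

Differentiating the Gaussian instead gives $\mathbb E_\pi Y-x=-2s\nabla U_s$. It also shows that the $k$-th derivatives of $u_s$ are $(2s)^{-k}$ times joint cumulants of $u(Y)$ and $k$ coordinates of $Y$. They are therefore bounded as soon as the centered moments of $\pi$ are bounded in $x$.

Suppose $U$ is $B$-Lipschitz. Then (5) gives items 1 and 3. The density of $\pi$ relative to $\mathcal N(x,2sI)$ is at most $Ce^{B|y-x|}$. Hence $\mathbb E_\pi|Y-x|^k=O(s^{k/2})$ uniformly in $x$, which gives item 2.

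In the bounded-Hessian case, the potential of $\pi$ has Hessian at least $I/(4s)$. By the Brascamp–Lieb inequality, $\operatorname{Var}_\pi f\le4s\,\mathbb E_\pi|\nabla f|^2$. This bounds all centered moments uniformly in $x$. It also gives $\operatorname{Cov}_\pi(\nabla U)\preceq4s\Lambda^2I$, and item 1 follows from (5). Since $\nabla^2U_s=\mathbb E_\pi\nabla^2U-\operatorname{Cov}_\pi(\nabla U)$, we get $\|\nabla^2U_s\|_{\rm op}\le2\Lambda$. Next,

$$\mathbb E_\pi|Y-x|\le2s|\nabla U_s|+2\sqrt{sd},\qquad|\nabla U_s-\nabla U|\le\Lambda\,\mathbb E_\pi|Y-x|.$$

As $2s\Lambda\le\frac12$, these imply $|\nabla U_s-\nabla U|\le4s\Lambda|\nabla U|+4\Lambda\sqrt{sd}$, which proves item 4. Finally, $|u_s-u|\le\operatorname{Lip}(u)\,\mathbb E_\pi|Y-x|\le C\sqrt s\,(1+|x|)$, which completes item 2. ∎

Let $L=\Delta-\nabla U\cdot\nabla$. By Lemma A.1, the integrands below grow at most polynomially, locally uniformly in $s>0$. Since $p$ has all moments, we may differentiate under the integral and use $\int f_1Lf_2\,dp=-\int\nabla f_1\cdot\nabla f_2\,dp$. We write

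$$E(s)=\|\nabla u_s\|^2\le A(s).$$

### A.2 Proof of Theorem 4.1

Both $P_sp$ and $u_sP_sp$ solve the heat equation. Therefore

$$\partial_su_s=\Delta u_s-2\nabla U_s\cdot\nabla u_s=Lu_s+b_s\cdot\nabla u_s, \tag{6}$$

and so $\partial_s\log u_s=L\log u_s+|g_s|^2+b_s\cdot g_s$. Integrating by parts,

$$D(s)=-\int u^2L\log u_s\,dp=\int u^2\big(-\partial_s\log u_s+|g_s|^2+b_s\cdot g_s\big)dp. \tag{7}$$

On the other hand, $H(s)=\int\big(u^2\log(u/u_s)-\frac12u^2+\frac12u_s^2\big)dp$. By (6),

$$H'(s)=-\int u^2\partial_s\log u_s\,dp+\int u_s^2\big(-|g_s|^2+b_s\cdot g_s\big)dp .$$

Subtracting this from (7) gives (3).

The lower bound on $H$ follows from $h(a)-(\sqrt a-1)^2=2\sqrt a\,h(\sqrt a)\ge0$. The estimate $H(s)=O(s)$ follows from $h(a)\le(a-1)^2$ and Lemma A.1. ∎

## B Proof of Theorem 5.1

Both cases use the following consequence of the Poincaré inequality:

$$\sqrt{\operatorname{Var}(u)}\le\|u-u_s\|+\sqrt{C_PE(s)}. \tag{8}$$

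### B.1 Lipschitz Log-Densities

A nonincreasing probability density on $(0,S]$ is a mixture of the densities $T^{-1}\mathbf 1_{(0,T]}$ with $T\le S$. Since $\mathcal D_w$ and $\mathcal A_w$ are linear in $w$, it suffices to treat one of these. Put $\beta=3B$, so that $|b_s|\le\beta$ and $\beta^2T\le9/392<1/40$.

**Step 1: Distance to the smoothed ratio.** Fix $s\le T$, and let $\rho(\tau)=\|u_\tau-u_s\|^2$ for $0<\tau\le s$. By (6),

$$-\rho'(\tau)=2\int\nabla(u_\tau-u_s)\cdot\nabla u_\tau\,dp-2\int(u_\tau-u_s)\,b_\tau\cdot\nabla u_\tau\,dp\le4E(\tau)+E(s)+\beta^2\rho(\tau).$$

Since $\rho(s)=0$, Grönwall's lemma gives

$$\|u-u_s\|^2\le e^{\beta^2s}\Big(4\int_0^sE(\tau)\,d\tau+sE(s)\Big).$$

Integrating in $s$,

$$\int_0^T\|u-u_s\|^2ds\le e^{1/40}\int_0^T\big(4(T-s)+s\big)E(s)\,ds\le5T\int_0^TE. \tag{9}$$

**Step 2: Absorbing the cross term.** Factoring $u^2-u_s^2$ gives $|X(s)|\le\beta\|u-u_s\|\sqrt{2A(s)}$. By Cauchy–Schwarz and (9),

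$$\int_0^T|X|\le\sqrt{10\beta^2T}\int_0^TA\le\frac12\int_0^TA .$$

Integrating (3) and using $H(T)\ge0$, we obtain

$$\mathcal D_w(u)\ge\frac1{2T}\int_0^TA\ge\frac12\mathcal A_w(u).$$

**Step 3: Controlling the variance.** Take the $L^2(0,T)$ norm of (8) and apply (9):

$$T\operatorname{Var}(u)\le\big(\sqrt{5T}+\sqrt{C_P}\big)^2\int_0^TE .$$

Since $E\le A$ and $\sqrt{5T}\le2\sigma_0$, Step 2 yields $\mathcal D_w(u)\ge\kappa\operatorname{Var}(u)$. ∎

### B.2 Two Scalar Inequalities

When the score is unbounded, the cross term cannot be absorbed uniformly in space. We will bound the loss pointwise and offset it by the decay of $\nabla u_s$ in the tails. For $a>0$ and $z\ge0$, define

$$N(a)=\frac{(a-1)^2}{h(a)},\qquad K(z)=\begin{cases}1+4z/3,&z\le3/2,\\ 3e^{z-3/2},&z\ge3/2,\end{cases}$$

with $N(1)=2$.

**Lemma B.1.** *For all $a>0$ and $z\ge0$, we have $a+1-zN(a)\ge2-K(z)$.*

*Proof.* We must show $zN-a+1\le K(z)$. The classical inequality behind Pinsker's inequality, $3(a-1)^2\le(2a+4)h(a)$, says that $N\le\frac23(a+2)$.

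If $z\le\frac32$, it gives $zN-a+1\le(\frac23z-1)a+1+\frac43z\le K(z)$.

If $z\ge\frac32$ and $N\le3$, the case $z=\frac32$ gives $zN-a+1\le3+3(z-\frac32)\le K(z)$.

If $z\geq\frac32$ and $N>3$, then $a>\frac52$. Maximizing over $z$ and using $\log\frac92>\frac32$,

$$zN-3e^{z-3/2}\le N\Big(\frac12+\log\frac N3\Big)\le N\big(\log(a+2)-1\big).$$

The function $F(a)=a\log a-(a-1)\log(a+2)$ vanishes at $a=2$. For $a\ge2$, the trapezoid bound for the convex function $1/y$ gives

$$F'(a)=\frac3{a+2}-\int_a^{a+2}\frac{dy}y\ge\frac2{a+2}-\frac1a\ge0 .$$

Thus $F(a)\ge0$, which means $\log(a+2)-1\le h(a)/(a-1)$. Hence $zN-K(z)\le a-1$. ∎

**Lemma B.2.** *Let $\Theta(z)=1+\frac12e^z$ and $R(z)=\frac12\Theta+z\Theta'-\frac32z\Theta$. There is a universal $c_1>0$ such that*

$$2-K(z)-R(z)\ge c_1(1+z)\Theta(z)\qquad(z\ge0).$$

*Proof.* The left side equals $G(z)=\frac32+\frac32z+\frac14(z-1)e^z-K(z)$. For $z\le\frac32$,

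$$G(z)=\tfrac12+\tfrac z6+\tfrac14(z-1)e^z\ge\tfrac14 .$$

For $z\ge\frac32$, put $\mu=12e^{-3/2}<2.7$. Since $\max_z(1+\mu-z)e^z=e^\mu<15$,

$$G(z)=\tfrac32+\tfrac32z-\tfrac14(1+\mu-z)e^z\ge\tfrac14(15-e^\mu)>0 .$$

The ratio $G/((1+z)\Theta)$ is continuous and positive, and it tends to $\frac12$ at infinity. ∎

### B.3 Bounded Hessians

If $\sqrt s\,w(s)$ is nonincreasing, then $w$ is a mixture of the densities $(2\sqrt{sT})^{-1}\mathbf 1_{(0,T]}$ with $T\le S$. We treat one of these. Assume $S\Lambda d\le\delta\le1/12$. The constants $C_1,C_2$, and those implicit in $O(\delta)$, are universal and independent of $\delta$.

**Step 1: A pointwise bound.** Put $\xi=\sqrt s\,\nabla U$. By Lemma A.1,

$$|\sqrt s\,\nabla U_s-\xi|\le4\delta(1+|\xi|),\qquad\sqrt s\,|b_s|\le|\xi|+8\delta(1+|\xi|). \tag{10}$$

So there is $C_1$ such that $s|b_s|^2\le(1-\delta)z$, where

$$z=z(s,x)=|\xi|^2+C_1\delta(1+|\xi|^2).$$

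We require $C_1\delta\le\frac12$. With $a=u^2/u_s^2$, the integrand of $H/(2s)+A+X$ satisfies

$$u_s^2\Big[\frac{h(a)}{4s}+(a+1)|g_s|^2+(a-1)\,b_s\cdot g_s\Big]\ge|\nabla u_s|^2\big[a+1-s|b_s|^2N(a)\big]$$

by the arithmetic–geometric mean inequality. By Lemma B.1, the last bracket is at least $\delta(a+1)+(1-\delta)(2-K(z))$. Since $K\ge1$,

$$\frac{H(s)}{2s}+A(s)+X(s)\ge\delta A(s)+\int\big(2-K(z)-\delta\big)|\nabla u_s|^2dp. \tag{11}$$

**Step 2: Integrability of the weight.** Let $m=p\,\Theta(z)$. The bound $U(x+y)\le U(x)+\nabla U(x)\cdot y+\frac\Lambda2|y|^2$ and a Gaussian integral give

$$P_{2S}p\ge(1+4S\Lambda)^{-d/2}\,p\,\exp\Big(\frac{2S|\nabla U|^2}{1+4S\Lambda}\Big).$$

We have $4S\Lambda\le\frac13$ and $z\le\frac32S|\nabla U|^2+\frac12$. Hence $m\le C\,P_{2S}p$ uniformly in $s\le S$, and $m$ has moments of all orders. This makes (11) finite and justifies the differentiations and integrations by parts in the next step.

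**Step 3: A weighted gradient estimate.** Let $v=\nabla u_s$. Differentiating (6),

$$\partial_sv=\Delta v-2(\nabla U_s\cdot\nabla)v-2\nabla^2U_s\,v .$$

Integration by parts, followed in the first line by completing the square, gives

$$2\int m\,v\cdot\Delta v\,dx\le\frac12\int m|\nabla\log m|^2|v|^2dx,$$

$$-2\int m\,\nabla U_s\cdot\nabla|v|^2dx=2\int m\big(\Delta U_s+\nabla\log m\cdot\nabla U_s\big)|v|^2dx .$$

Since $\|\nabla^2U_s\|_{\rm op}\le2\Lambda$, it follows that

$$\frac d{ds}\int m|v|^2dx\le\int m|v|^2\Big[\partial_s\log m+\tfrac12|\nabla\log m|^2+2\nabla\log m\cdot\nabla U_s+12\Lambda d\Big]dx .$$

We have $0\le s\,\partial_sz\le z$, $0\le\Theta'/\Theta\le1$, and $\sqrt s\,|\nabla z|\le3s\Lambda|\xi|$. Therefore

$$s\,\partial_s\log m\le z\Theta'/\Theta,\qquad|\sqrt s\,\nabla\log m+\xi|\le3\delta|\xi| .$$

Together with (10), this bounds $s$ times the bracket by

$$\frac{z\Theta'}\Theta+\frac12|\xi|^2-2|\xi|^2+O(\delta)(1+|\xi|^2)\le\frac{z\Theta'}\Theta-\frac32z+C_2\delta(1+z).$$

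Set $J(s)=\sqrt s\int m|v|^2dx$. Then $J(0^+)=0$, because $v$ is bounded uniformly in $s$, and

$$\sqrt s\,J'(s)\le\int\big[R(z)+C_2\delta(1+z)\Theta(z)\big]|\nabla u_s|^2dp. \tag{12}$$

**Step 4: Conclusion.** Fix $\delta>0$ so that, in addition, $(1+C_2)\delta\le c_1$. Lemma B.2, (11) and (12) give

$$\frac{H}{2s}+A+X\ge\delta A+\sqrt s\,J' .$$

By (3), this is equivalent to

$$s^{-1/2}D\ge\big(s^{-1/2}H+J\big)'+\delta s^{-1/2}A .$$

Integrate over $(0,T]$ and divide by $2\sqrt T$. The boundary terms at $0$ vanish since $H(s)=O(s)$. Using $H(T)\ge\frac12\|u-u_T\|^2$ and $\Theta\ge\frac32$,

$$\mathcal D_w(u)\ge\frac{\|u-u_T\|^2}{4T}+\frac34E(T)+\delta\,\mathcal A_w(u).$$

By (8) and Cauchy–Schwarz, the first two terms sum to at least $\operatorname{Var}(u)/(4T+\frac43C_P)$. Finally, $4T+\frac43C_P\le2\sigma_0^2+\frac43C_P\le1/\kappa$. ∎

## C Proof of Theorem 5.2

Theorem 5.2 follows from Theorem 5.1 and the next proposition, applied with $\lambda=\kappa$ and $M=0$.

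**Proposition C.1.** *Let $p$ and $S$ satisfy the hypotheses of Theorem 4.1. Let $w_t$ be probability densities on $(0,S]$, jointly measurable in $(t,s)$. Suppose there are $c>0$ and $\lambda,M\ge0$ such that, for all $t$ and all $u\in\mathcal U$,*

$$\mathcal D_{w_t}(u)\ge\max\big(c\,\mathcal A_{w_t}(u),\ \lambda\operatorname{Var}(u)\big)-M\|u\|^2 .$$

*Let $y$ solve $y'=-\lambda y+M(1+y)$ with $y(0)=\chi^2(q_0\|p)<\infty$. Then there is a global weak solution starting from $q_0$ with $\chi^2(q(t)\|p)\le y(t)$. Every regular solution starting from $q_0$ satisfies the same bound.*

*Proof.* **Regular solutions.** For these, $u\in L^2_{\rm loc}(dt;H^1(p))$. Since $C_c^\infty$ is dense in $H^1(p)$, the weak formulation gives $\partial_tu\in L^2_{\rm loc}(dt;H^1(p)^*)$. By the Lions–Magenes chain rule, $\|u\|^2$ is absolutely continuous and

$$\frac d{dt}\|u\|^2=2\int u\,V^{w_t}_{p,q}\cdot\nabla u\,dp=-\mathcal D_{w_t}(u).$$

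As $\|u\|^2=1+\chi^2(q\|p)$, Grönwall's lemma gives the bound. We now prove existence.

**Step 1: Approximation.** For $\varepsilon\in(0,1]$, put $\Phi_\varepsilon(a)=(a-1)^2+2\varepsilon h(a)$. Then $\Phi_\varepsilon':(0,\infty)\to\mathbb R$ is a diffeomorphism, and

$$a\Phi_\varepsilon''(a)=2(a+\varepsilon),\qquad(a-1)^2\le\Phi_\varepsilon(a)\le(1+2\varepsilon)(a-1)^2. \tag{13}$$

Let $\mathcal T=\mathbb R+C_c^\infty$. Choose $e_0=1,e_1,e_2,\dots$ in $\mathcal T$ whose span is dense in $\mathcal T$ for the $C^1$ norm. Choose positive $f_n\in\mathcal T$ with $\int f_n\,dp=1$ and $f_n\to q_0/p$ in $L^2(p)$. Then choose $\varepsilon_n\to0$ so fast that $\zeta^n_0=\Phi_{\varepsilon_n}'(f_n)$ satisfies $\varepsilon_n\|\zeta^n_0\|^2\to0$. Let $\mathcal T_n=\operatorname{span}(e_0,\dots,e_n,\zeta^n_0)\subset\mathcal T$.

We drop the index $n$ where possible. For $\zeta\in\mathcal T_n$, set $u=(\Phi_\varepsilon')^{-1}(\zeta)$ and $\tilde u=u+\varepsilon$. Both are smooth, positive and constant outside a compact set, so both lie in $\mathcal U$. We seek $\zeta(t)\in\mathcal T_n$ with $\zeta(0)=\zeta_0^n$ such that, for all $\psi\in\mathcal T_n$,

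$$\frac d{dt}\int(u+\varepsilon\zeta)\psi\,dp+\lambda\varepsilon\int\zeta\psi\,dp=-\int_0^Sw_t(s)\int u\,\nabla\log\tilde u_s\cdot\nabla\psi\,dp\,ds. \tag{14}$$

This is a finite-dimensional ODE. Its mass matrix is the positive definite form $\int(1/\Phi_\varepsilon''(u)+\varepsilon)\psi_1\psi_2\,dp$. By Lemma A.1 and dominated convergence, its right side is continuous in $\zeta$ and locally bounded uniformly in $t$. Carathéodory's theorem provides a local solution.

**Step 2: Energy estimate.** Let $\mathcal E=\int\Phi_\varepsilon(u)\,dp+\frac\varepsilon2\|\zeta\|^2$, so that $\mathcal E(0)\to y(0)$. By (13), $u\nabla\zeta=\nabla(\tilde u^2)$. Testing the ODE at time $t$ against $\zeta(t)$ therefore gives

$$\mathcal E'+\lambda\varepsilon\|\zeta\|^2=-\mathcal D_{w_t}(\tilde u). \tag{15}$$

Since $\|\tilde u\|^2\le2\mathcal E+8$, the hypothesis and Grönwall's lemma bound $\mathcal E$ and $\int\mathcal A_{w_t}(\tilde u)\,dt$ on bounded time intervals, uniformly in $n$. For fixed $n$ this bounds $\zeta$, so the solution is global.

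The following estimates hold as $n\to\infty$, locally uniformly in time. We have $\varepsilon\|\zeta\|=O(\sqrt\varepsilon)$. Taking $\psi=1$ in (14) then gives $\int u\,dp=1+O(\sqrt\varepsilon)$. By (13),

$$\operatorname{Var}(\tilde u)=\int\Phi_\varepsilon(u)\,dp+o(1),\qquad\|\tilde u\|^2\le1+\mathcal E+o(1).$$

Now (15) yields $\mathcal E'\le-\lambda\mathcal E+M(1+\mathcal E)+o(1)$. Consequently,

$$\limsup_{n\to\infty}\|u^n(t)-1\|^2\le y(t). \tag{16}$$

**Step 3: Compactness.** The right side of (14) is at most $\|\nabla\psi\|\,\mathcal A_{w_t}(\tilde u)^{1/2}$ in absolute value, and this is bounded in $L^2_{\rm loc}(dt)$. For each $j$, the functions $t\mapsto\int(u^n+\varepsilon_n\zeta^n)e_j\,dp$ with $n\ge j$ are thus locally equicontinuous. Arzelà–Ascoli and a diagonal argument give a subsequence with $u^n(t)\rightharpoonup u(t)$ in $L^2(p)$ for every $t$.

The limit is weakly continuous and nonnegative, has mean one, and equals $q_0/p$ at $t=0$. By (16) and weak lower semicontinuity, $\operatorname{Var}(u(t))\le y(t)$.

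**Step 4: Identification of the flux.** Fix $t$ and $s>0$. As $x$ ranges over a compact set, the kernels $\varphi_{\sqrt{2s}}(x-\cdot)$ and their gradients, periodized on the torus, form compact subsets of $L^2(p)$. Hence $\tilde u^n_s\to u_s$ in $C^1_{\rm loc}$. The limit $u_s$ is strictly positive, so $\nabla\log\tilde u^n_s\to g_s$ locally uniformly. It follows that

$$u^n\nabla\log\tilde u_s^n\rightharpoonup u\,g_s\quad\text{in }L^2_{\rm loc}(p).$$

Weak lower semicontinuity and Fatou's lemma show that $\mathcal A_{w_t}(u(t))$ is locally integrable in time.

For $\psi=e_j$, the inner integral on the right of (14) converges for every $(t,s)$. On bounded time intervals it is bounded in $L^2(w_t(s)\,ds\,dt)$, so it converges in $L^1$ by uniform integrability. We may therefore pass to the limit in the time-integrated form of (14), where the terms containing $\varepsilon\zeta$ vanish. This gives the weak formulation for each $e_j$, and by density for all $\psi\in C_c^\infty$. ∎

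## D Proof of Theorem 6.1

**Step 1: A bound at any bandwidth.** Let $\beta=3B$, $u\in\mathcal U$ and $T>0$. By (6),

$$\frac d{ds}\|u_s\|^2\le-2E(s)+2\beta\|u_s\|\sqrt{E(s)}\le\frac{\beta^2}2\|u_s\|^2 .$$

Jensen's inequality for the probability measure $u^2p/\|u\|^2$ then gives

$$\int u^2\log\frac{u_T}u\,dp\le\frac{\|u\|^2}2\log\frac{\|u_T\|^2}{\|u\|^2}\le\frac{\beta^2T}4\|u\|^2 .$$

Integrate (7) and use $|g_s|^2+b_s\cdot g_s\ge\frac12|g_s|^2-\frac12\beta^2$:

$$\int_0^TD\ge\frac12\int_0^T\|ug_s\|^2ds-\frac34\beta^2T\|u\|^2 .$$

Taking mixtures over $T$, every nonincreasing weight satisfies

$$\mathcal D_w(u)\ge\tfrac12\mathcal A_w(u)-7B^2\|u\|^2 .$$

**Step 2: The two phases.** By Step 1, Proposition C.1 applies with $\lambda=0$ and $M=7B^2$. It gives a solution on $[0,t_*]$ with

$$1+\chi^2(q(t_*)\|p)\le e^{7B^2t_*}\big(1+\chi^2(q_0\|p)\big).$$

For $t\ge t_*$ we have $\sigma(t)\le\sigma_*$. The pair $(p,w_t)$ is then admissible in case (A), with rate at least $1/(8C_P)$. Restart from $q(t_*)$, apply Proposition C.1 with $\lambda=1/(8C_P)$ and $M=0$, and concatenate the two solutions. The same two estimates apply to any regular solution. ∎
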